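# On Truth Compatibility without a Grain of Truth in Interactive POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Doshi and Gmytrasiewicz derive convergence to subjective equilibrium in interactive POMDPs from a truth compatibility condition. They suggest that an uninformed agent may have to meet it by giving every candidate model positive probability. That is impossible when the unknown is the other agent's initial belief, which ranges over a continuum. Suppose that the other agent's model is otherwise known, that its observations have full support, and that it plans a fixed finite number of steps ahead. We prove that, for almost every choice of its transition and observation matrices, every prior is truth compatible with almost every belief drawn from that prior. This holds for all rewards and all strategies of the observer, and can hold with no grain of truth. In a class of games with public signals and pure one-shot equilibria, we obtain truth compatibility for two exact optimizers simultaneously. Two examples mark the limits: the observation noise cannot be dropped, and "almost every" cannot be replaced by "every", even for strictly positive matrices on three states.

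## 1. Introduction

We study whether an agent in an interactive POMDP (I-POMDP) [7] can learn to predict another agent whose initial belief it does not know. Doshi and Gmytrasiewicz [5] obtain predictive convergence from the absolute continuity condition (ACC). They work with the countable class of computable models, where one can try to secure ACC through a *grain of truth*, that is, positive probability on the true model. They suggest that an uninformed agent may have no other route, and they attribute the gap between ACC and a grain of truth to observationally equivalent models. They set aside the *intentional* models normally used in I-POMDPs. These contain a real-valued belief, so a natural prior over them is a density, which gives each model probability zero.

We show how far their convergence results extend to such priors, when the rest of the other agent's model is known.

1. For almost all transition and observation matrices in that model, ACC holds as soon as the prior rules out no possible finite history. We assume that the other agent's observations have full support and that its policy uses finitely many linear tests, as every finite lookahead planner does (Proposition 2).
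2. This happens even in games with no grain of truth and no two observationally equivalent models (Proposition 3).
3. For almost all such matrices, two exact optimizers can satisfy ACC together, and so reach subjective equilibrium. Here signals and actions are public, the one-shot game has a pure equilibrium at every belief, and either the dynamics are uncontrolled or the agents are myopic (Proposition 4).
4. The first result fails without noise (Proposition 5). It also fails for some strictly positive matrices, where an exact optimizer can be as hard to predict as a fair coin (Proposition 6).

The difficulty is that the influence of an initial belief decays exponentially but need never vanish. It decides the action whenever the current belief is exponentially close to a decision boundary, and the agents' actions can steer the belief toward that boundary. Our main technical result, Proposition 1, shows that for almost all matrices, noisy steering succeeds only finitely often.

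Earlier work follows two lines. Kalai and Lehrer [10] introduced ACC to learning in repeated games and noted that it is weaker than a grain of truth. Leike, Taylor and Fallenstein [13] and Wyeth et al. [19] construct large countable classes that do contain a grain of truth. For a continuum of types, Jordan [9] and Nyarko [15] prove convergence of beliefs to Nash equilibrium, which does not entail correct prediction of the true type's play. Foster and Young [6] show that such prediction can be impossible. In I-POMDPs, beliefs fall into finitely many behavioral classes when the interaction has finite length [16], but Proposition 3 shows that the classes can be single points when it does not.

Our methods also have precedents. Guivarc'h [8] bounds the concentration of independent random matrix products near hyperplanes, whereas our products are adaptively controlled. Chazelle [3] studies deterministic, piecewise linear Markov dynamics with perturbed decision boundaries. Our Diophantine condition is of the kind proved for rotations by Kaloshin and Rodnianski [11]. Proposition 3(a) is an analogue of Sidorov's result on universal expansions [17]. The dynamics in Proposition 6 follow the idea of Kruglikov and Rypdal [12] that a piecewise contraction can have positive entropy.

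## 2. Overview of Intentional Models

Agents $i$ and $j$ play a partially observable stochastic game with states $S=\{1,\dots,n\}$, $n\ge2$, and finite sets of actions and observations. At each time $t=0,1,\dots$ they act, the state changes, and each receives an observation. An intentional model of $j$ consists of an initial belief $b\in\Delta(S)$, written as a row vector, and a *frame*. We describe the frame by its belief update and its policy.

### 2.1 Belief Update

Let $\Omega$ be the set of $j$'s observations, with $|\Omega|\ge2$. Each action selects a *control* from a finite set $U$. In the general case $U=A_j$, and in the uncontrolled case $|U|=1$.

A *filter* $F$ specifies a transition matrix $T_u$ and an observation function $O_u(\omega\mid s')$ for each $u\in U$. It is *positive* if all these probabilities are positive. Put

$$M_{u,\omega}=T_u\,\mathrm{diag}\big(O_u(\omega\mid\cdot)\big).$$

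For a *word* $w=(u_1,\omega_1)\cdots(u_t,\omega_t)$, let $M_w$ be the corresponding product. The updated belief is

$$b\cdot w=\frac{bM_w}{bM_w\mathbf 1}.$$

We write $w_t$ for the word realized by time $t$. The filter need not be the true dynamics, since $j$ may treat $i$'s actions as noise. "Almost every filter" refers to Lebesgue measure, with $n$, $U$ and $\Omega$ fixed.

### 2.2 Policies

**Definition 1 (Polyhedral Policy).** A policy $\pi:\Delta(S)\to\Delta(A_j)$ is *polyhedral* if there is a finite set $\Gamma$ of nonzero column vectors such that $\pi(b)$ depends only on the signs of the numbers $br$, $r\in\Gamma$.

Finite horizon action values are maxima of finitely many linear functions [18]. Hence a planner that looks $H<\infty$ steps ahead at every time, with a fixed tie-breaking rule, is polyhedral for all rewards and discount factors.

**Example:** A restless tiger changes doors with probability $1/10$ at each step. Its growl indicates the correct door with probability $2/3$. Agent $j$ points to a door, which affects nothing but its reward. It earns $1-\theta$ for correctly pointing to door 1 and $\theta$ for correctly pointing to door 2. Pointing to door 1 exactly when $b(1)\ge\theta$ is optimal for every horizon, including the infinite one.

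**Definition 2 (Ambiguous Word).** A word $w$ is *ambiguous for* $r$ if $bM_wr=0$ for some $b\in\Delta(S)$. It is *clear* if it is ambiguous for no $r\in\Gamma$.

Since $\Delta(S)$ is connected, all initial beliefs lead to the same signs, and so to the same behavior, at a clear word.

### 2.3 Background: Contraction, Elimination, Merging, and Bayesian Games

We use four standard results.

**Theorem 1 (Birkhoff [1]).** *For a positive filter there are $C_0$ and $\rho\in(0,1)$ such that $\|b\cdot w-b'\cdot w\|_1\le C_0\rho^{|w|}$ for all $b,b',w$.*

Call a set of complex $n\times n$ matrices *degenerate* if there are nonzero complex vectors $x,r$ with $xMr=0$ for every $M$ in the set. Let $N=n^2$. Any nonempty set is spanned by at most $N$ of its members, so it is degenerate exactly when all its $N$-tuples are.

**Theorem 2 (Elimination; see Chapter 8 of [4]).** *There are integer polynomials $\Phi_1,\dots,\Phi_L$ in the entries of $N$ matrices whose common complex zeros are exactly the degenerate $N$-tuples.*

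This is the projective elimination theorem, applied to the variables $(x,r)\in\mathbb P^{n-1}\times\mathbb P^{n-1}$.

**Theorem 3 (Blackwell and Dubins [2]).** *Let $Q\ll P$ be laws of a sequence over a finite alphabet. With $Q$-probability 1, the total variation distance between their conditional laws of the future given the past tends to zero.*

**Theorem 4 (Milgrom and Weber [14]).** *A two-player Bayesian game with independent types, compact metric type and action spaces, and continuous payoffs has an equilibrium. That is, there are measurable maps from types to mixed actions under which almost every type best responds.*

## 3. Subjective Equilibrium without a Grain of Truth

### 3.1 Ambiguous Words Are Rare

Parametrize filters by a vector $\xi\in[0,1]^d$, omitting the last entry of each probability distribution. For $m\ge1$, let $\mathcal P_m$ consist of the polynomials

$$\xi\longmapsto\Phi_l(M_{w^1},\dots,M_{w^N}),\qquad l\le L,\quad |w^1|=\dots=|w^N|=m. \tag{1}$$

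There are at most $L(|U||\Omega|)^{Nm}$ of them. They have integer coefficients and degree at most $Dm$, where $D$ depends only on $n$.

**Condition 1 (Diophantine Filter).** *The filter $\xi$ is positive, and there is $C_1>0$ such that $|P(\xi)|\ge e^{-C_1m^2}$ for all $m\ge 1$ and all $P\in\mathcal P_m$ that are not identically zero.*

**Lemma 1.** *Almost every filter is Diophantine.*

*Proof.* Let $0<\eta<1$. A polynomial in one variable, of degree at most $k$ and with leading coefficient $a$, has modulus at least $|a|\eta^k$ at distance at least $\eta$ from its roots. This excludes real points of total measure at most $2k\eta$.

Now view a nonzero integer polynomial $P$ of degree at most $k$ as a polynomial in its last variable. Its leading coefficient is a nonzero integer polynomial in the others. By induction, $|P|\ge\eta^{dk}$ on $[0,1]^d$ outside a set of measure at most $2dk\eta$.

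Take $k=Dm$ and $\eta=e^{-Km}$, with $K$ so large that $\sum_m|\mathcal P_m|\,me^{-Km}<\infty$. By the Borel–Cantelli lemma, almost every $\xi$ satisfies the required bound for all large $m$, with constant $KdD$. Almost every $\xi$ is also positive and is a zero of none of the finitely many remaining nonzero polynomials. Enlarging the constant covers these. □

Condition 1 will turn approximate coincidences among words into identities. The next lemma shows that few words can satisfy these identities together. Fix $\omega_0\in\Omega$. Let $e(w)$ be the bit string that has a 0 where $w$ has observation $\omega_0$, and a 1 elsewhere.

**Lemma 2.** *Let $W$ be a set of words of length $m$ such that (1) is identically zero for all $l$ and all $w^1,\dots,w^N\in W$. Put $k=\lceil m/(2n)\rceil$. Then there are $X,Y\subseteq\{0,1\}^k$, each with at most $n-1$ elements, such that for every $w\in W$ the string $e(w)$ has a prefix in $X$ or a suffix in $Y$.*

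*Proof.* For $n\times n$ matrices $B_0,B_1$ and a bit string $e$, write $B_e=B_{e_1}\cdots B_{e_m}$.

*Step 1: the set $\{B_{e(w)}:w\in W\}$ is degenerate for every pair $B_0,B_1$.*

First let $B_0=T\Lambda$ and $B_1=T(I-\Lambda)$, where $T$ is stochastic and $\Lambda$ is diagonal with diagonal entries in $(0,1)$. Consider the filter in which every control has transition matrix $T$, observation $\omega_0$ has probabilities $\Lambda$, and the other observations share the remainder equally. Then $M_w$ is a nonzero multiple of $B_{e(w)}$, so the hypothesis gives the claim for this pair.

The claim is preserved when both matrices are conjugated by one invertible matrix or multiplied by one nonzero scalar. Fix a pair as above, with $T$ positive and invertible and with distinct diagonal entries in $\Lambda$. For any nearby real pair, $(B_0+B_1)^{-1}B_0$ is close to $\Lambda$. Conjugation by a real matrix close to $I$ makes it diagonal, with diagonal entries in $(0,1)$, and keeps $B_0+B_1$ positive. Next divide by the Perron eigenvalue of $B_0+B_1$, and conjugate by the diagonal matrix formed from its right Perron vector. The sum becomes stochastic, so the pair has the form already treated.

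The polynomials $\Phi_l(B_{e(w^1)},\dots,B_{e(w^N)})$ therefore vanish on an open set of real pairs, and hence on all pairs.

*Step 2: a family of $2\times2$ matrices that records prefixes and suffixes.*

Fix a prime $p>n$. For the rest of this proof, $|\cdot|$ is the $p$-adic absolute value, extended to the algebraic numbers. Set

$$g_0=\begin{pmatrix}1&0\\0&p\end{pmatrix},\qquad g_1=\begin{pmatrix}1&1\\1&1+p\end{pmatrix}.$$

Both have determinant $p$, and $g_\beta\equiv(1,\beta)^{\mathsf T}(1,\beta)\pmod p$. The first column of a product $g_e$ is thus congruent to a power of 2 times $(1,e_1)^{\mathsf T}$. For $e$ of length $m$ we may write

$$g_e=c_e\begin{pmatrix}1&z_e\\ y_e&y_ez_e+p^m/c_e^2\end{pmatrix},\qquad |c_e|=1,\quad |y_e|,|z_e|\le1. \tag{2}$$

Suppose $e$ and $e'$ first differ at position $\tau$. The first columns of $g_e$ and $g_{e'}$ are the images, under a common matrix of determinant $p^{\tau-1}$, of two integer vectors that are independent modulo $p$. Taking determinants gives

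$$|y_e-y_{e'}|=|p|^{\tau-1}. \tag{3}$$

Transposition reverses the product, because $g_0$ and $g_1$ are symmetric. So (3) also holds for $z$, with positions counted from the end.

*Step 3: passing to dimension $n$.*

For $v=(v_0,v_1)$, let $\nu(v)=(v_0^{n-1},v_0^{n-2}v_1,\dots,v_1^{n-1})$. Define $\mathrm{Sym}(g)$ by $\nu(vg)=\nu(v)\,\mathrm{Sym}(g)$. This map is multiplicative, and its entries are homogeneous integer polynomials of degree $n-1$ in the entries of $g$.

Apply Step 1 to $B_\beta=\mathrm{Sym}(g_\beta)$. We obtain nonzero $x,r$ with $x\,\mathrm{Sym}(g_{e(w)})\,r=0$ for all $w\in W$. These equations have rational coefficients, so we may take $x$ and $r$ algebraic. Scale each so that the maximum absolute value of its coordinates is 1. Index coordinates from 0, and put

$$f(y)=\sum_{s=0}^{n-1}\binom{n-1}{s}x_sy^s,\qquad \tilde f(z)=\sum_{s=0}^{n-1}r_sz^s.$$

Since $p>n$, each polynomial has a coefficient of absolute value 1.

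For $g=(1,y)^{\mathsf T}(1,z)$ we have $x\,\mathrm{Sym}(g)\,r=f(y)\tilde f(z)$. By (2) and the ultrametric inequality, $|f(y_e)|\,|\tilde f(z_e)|\le|p|^m$ whenever $e=e(w)$ with $w\in W$. At least one factor is therefore at most $|p|^{m/2}$.

Let $X$ be the set of length $k$ prefixes of strings $e$ with $|f(y_e)|\le|p|^{m/2}$. If $X$ had $n$ elements, Lagrange interpolation at $n$ corresponding points $y_e$, together with (3), would bound every coefficient of $f$ by

$$|p|^{m/2-(n-1)(k-1)}<1.$$

This is a contradiction. The same argument for $\tilde f$ gives $Y$. □

Call a random sequence of words *$\kappa$-noisy* if $\Pr(\omega_t=\omega\mid w_{t-1})\ge\kappa$ for all $t$ and $\omega$. We assume nothing about how the controls are chosen.

**Proposition 1 (Rarity of Ambiguous Words).** *For every Diophantine filter and every $\kappa>0$ there are $C,c>0$ such that, for every $\kappa$-noisy sequence, every nonzero $r\in\mathbb R^n$ and every $t$,*

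$$\Pr(w_t\text{ is ambiguous for }r)\le Ce^{-c\sqrt t}.$$

*Proof.* Normalize $\|r\|_\infty=1$. Choose $c_1>0$ with $C_1c_1^2\le\frac12\log(1/\rho)$, and let $m=\lfloor c_1\sqrt t\rfloor$. By enlarging $C$, it suffices to treat large $t$, so assume $1\le m\le t$.

Condition on $w_{t-m}$. Fix a reference belief $b^*$, put $x=b^*\cdot w_{t-m}$, and define

$$W=\{w:\ |w|=m,\ |xM_wr|\le C_0\rho^t\}.$$

If $w_t$ is ambiguous for $r$, then $|(b^*\cdot w_t)r|\le C_0\rho^t$ by Theorem 1. Since $xM_w\mathbf 1\le1$, the last $m$ letters of $w_t$ then form a word of $W$.

Let $v$ be a signed coordinate row vector with $vr=1$. For $w\in W$, put $M'_w=M_w-(xM_wr)\mathbf 1v$. Then $xM'_wr=0$, so these matrices form a degenerate set. Their entries lie in $[-2,2]$ and differ from those of $M_w$ by at most $C_0\rho^t$. The $\Phi_l$ are Lipschitz on this box. Hence every polynomial (1) formed from words of $W$ has modulus at most $C_2\rho^t$ at our filter, where $C_2$ depends only on the filter.

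For large $t$ we have $C_2\rho^t<\rho^{t/2}\le e^{-C_1m^2}$. By Condition 1, all these polynomials are identically zero. Lemma 2 now supplies sets $X,Y$ determined by $w_{t-m}$. Each later bit takes any given value with conditional probability at most $1-\kappa$. So the last $m$ letters lie in $W$ with probability at most $2(n-1)(1-\kappa)^{m/(2n)}$. □

### 3.2 Truth Compatible Priors

Let $\{\sigma^b\}_{b\in\Delta(S)}$ be a measurable family of strategies for $j$, such as the family generated by a frame. Agent $i$ knows the game and this family, and has a prior $\lambda$ over $b$. Its belief about the initial state has full support and is independent of $b$.

Fix any strategy of $i$. Let $\mu_b$ be the law of the entire play when $j$ uses $\sigma^b$ and the initial state follows $i$'s belief. Agent $i$ predicts $\mu_\lambda=\int\mu_b\,d\lambda(b)$.

**Condition 2 (ACC at $b$).** $\mu_b\ll\mu_\lambda$.

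When $j$'s belief is $b$, the true law differs from $\mu_b$ only in the distribution of the initial state, so it is absolutely continuous with respect to $\mu_b$. Condition 2 therefore implies the ACC of [5], by projection onto observation paths.

For a finite history $h$ we have $\mu_b(h)=K(h)\ell_b(h)$. Here $\ell_b(h)$ is the product of the probabilities that $\sigma^b$ gives to $j$'s actions in $h$, and $K(h)$ does not depend on $b$. Put $\ell_\lambda=\int\ell_b\,d\lambda$, and call $b$ *admissible* if $\ell_b(h)>0$ implies $\ell_\lambda(h)>0$ for every $h$. There are countably many histories, so $\lambda$-almost every $b$ is admissible.

**Lemma 3.** *Suppose that $\mu_b$-almost surely, at all but finitely many times, all strategies in the family prescribe the same mixed action. Suppose also that $\mu_b(h)>0$ implies $\mu_\lambda(h)>0$ for every finite $h$. Then ACC holds at $b$.*

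*Proof.* Let $E_t$ be the event that the strategies agree at all times from $t$ onward. For $h$ of length $t$, let $\nu_h$ be the law of play continued from $h$, with $j$ using one fixed member of the family. For every $b'$ and every event $B$,

$$\mu_{b'}(B\cap h\cap E_t)=\mu_{b'}(h)\,\nu_h(B\cap E_t).$$

For cylinder events this follows by requiring agreement only up to time $t'$ and letting $t'\to\infty$. It then extends to all events. Integration gives the same identity for $\mu_\lambda$.

If $\mu_\lambda(B)=0$ and $\mu_b(h)>0$, it follows that $\nu_h(B\cap E_t)=0$. Thus $\mu_b(B\cap h\cap E_t)=0$ for every $h$. The countably many sets $h\cap E_t$ cover $\mu_b$-almost all plays, so $\mu_b(B)=0$. □

**Proposition 2 (Generic Truth Compatibility).** *Let $j$ have a Diophantine filter and a polyhedral policy, and let its true observation function be strictly positive. For every strategy of $i$ and every prior $\lambda$, ACC holds at $b$ if and only if $\mu_b(h)>0$ implies $\mu_\lambda(h)>0$ for every finite $h$. In particular:*

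1. *ACC holds at $\lambda$-almost every $b$.*
2. *If $\lambda$ has full support, ACC holds at every $b$ outside a countable union of hyperplanes.*

*The exceptional sets can be chosen independently of $i$'s strategy.*

*Proof.* Necessity is immediate. For sufficiency, let $\kappa$ be the smallest entry of $j$'s true observation function. Then $(w_t)$ is $\kappa$-noisy under any strategies. By Proposition 1 and the Borel–Cantelli lemma, almost surely all but finitely many $w_t$ are clear. Now apply Lemma 3.

Every admissible $b$ satisfies the condition on finite histories, and admissibility does not involve $i$'s strategy. This proves the first claim. For the second, remove the hyperplanes $bM_wr=0$, over all words $w$ and all $r\in\Gamma$ with $M_wr\ne0$. Near any remaining $b$, the function $b'\mapsto\ell_{b'}(h)$ is constant for each fixed $h$. Hence $b$ is admissible. □

By Theorem 3, $i$'s forecasts of its own entire future, given its own history, then merge with the truth. The next result shows that a hidden grain of truth is not the explanation.

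**Proposition 3 (No Grain of Truth).** *In the restless tiger game, let $i$ hear the same growls as $j$ and see $j$'s actions. For every uncontrolled filter close enough to that of the example, there is a nondegenerate interval of thresholds such that the following hold for almost every $\theta$ in it.*

*(a) For any $b\ne b'$, some word takes $b$ and $b'$ strictly to opposite sides of $\theta$. Thus no two models are observationally equivalent.*

*(b) If $\lambda$ is atomless, there is no $b$ and no $\alpha>0$ with $\mu_\lambda\ge\alpha\mu_b$, even on $i$'s observations alone.*

*Proof.* (a) In terms of the odds $z=b(1)/b(2)$, the two growls act by

$$z\mapsto2^{\pm1}\frac{9z+1}{z+9}.$$

Their fixed points are $z_+=(9+\sqrt{89})/2$ and $1/z_+$. The images of $[1/z_+,z_+]$ are $[4/z_+,z_+]$ and $[1/z_+,z_+/4]$, which overlap. The overlap persists for nearby filters. So the interval $I$ between the two fixed points is covered by its two images.

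Pass to log odds, for beliefs and thresholds alike, and let $f_w$ be the increasing map induced by $w$. By iteration, every $\theta\in I$ lies in $f_w(I)$ for some word $w$ of each length. Each $f_w$ has the form

$$f_w(y)=\log\frac{\alpha_1e^y+\alpha_2}{\alpha_3e^y+\alpha_4}$$

with positive coefficients. Differentiation gives $|(\log f_w')'|\le1$.

Fix a bounded open interval $J$, and a bounded interval $I'\supseteq I\cup J$. The set $f_w(J)$ fills at least the fraction $e^{-|I'|}|J|/|I'|$ of $f_w(I')$, and the length of $f_w(I')$ tends to zero as $|w|$ grows. Hence no $\theta\in I$ is a Lebesgue density point of $I\setminus\bigcup_wf_w(J)$, and this set is null. Remove these null sets for all $J$ with rational endpoints. Taking $J$ between $b$ and $b'$ proves (a).

(b) The initial beliefs consistent with a history $h$ form an interval $Z(h)$. If it is nondegenerate, choose the two points that trisect it. Their updates after $h$ are distinct, so by (a) some further growls make them act differently. Once $j$'s action is seen, one of the two is excluded, and the interval is at most $2/3$ as long.

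Repeating this gives histories of positive $\mu_b$-probability along which $Z(h)$ decreases to $\{b\}$. Along them, $\mu_\lambda(h)/\mu_b(h)=\lambda(Z(h))\to0$. This ratio depends only on what $i$ observes. □

Almost all of these filters are Diophantine, so Propositions 2 and 3 hold for them together.

### 3.3 Subjective Equilibrium

We now let both agents optimize against each other. In a *public signal game*, the hidden state and a common signal follow a known filter, and both agents see the joint action. The rewards $R_i(s,a)$ and $R_j(s,a)$ and the discount factor $\gamma$ are known. Agent $k\in\{i,j\}$ has a private initial belief $b_k$. The other agent regards $b_k$ as drawn from a prior $\lambda_k$ on the interior of $\Delta(S)$, independently of the state.

**Proposition 4 (Mutual Truth Compatibility).** *Consider a public signal game with a Diophantine filter. Suppose that for every $b\in\Delta(S)$, the one-shot game with payoffs $bR_k(\cdot,a)$ has a pure Nash equilibrium. Suppose also that either*

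1. *the filter is uncontrolled and $0<\gamma<1$, or*
2. *the controls are the joint actions and the agents are myopic.*

*Then for all priors $\lambda_i,\lambda_j$ there are measurable families $\{\sigma_i^b\}$ and $\{\sigma_j^b\}$ with the following property. For $\lambda_i\times\lambda_j$-almost every $(b_i,b_j)$, each $\sigma_k^{b_k}$ is an exact best response to $k$'s beliefs, and both agents satisfy ACC. Consequently, for every $\epsilon>0$, play is almost surely in subjective $\epsilon$-equilibrium from some finite, path-dependent time onward.*

The assumption on rewards holds, for example, in all common-payoff games.

*Proof.* Let $\Gamma$ consist of the nonzero vectors $R_k(\cdot,a)-R_k(\cdot,a')$. At a clear word $w$, each agent's ranking of the joint actions is the same for all beliefs $b\cdot w$. So we can fix a joint action $a^*(w)$ that is a one-shot equilibrium for all of them. Every type will play its part of $a^*(w)$ at clear words.

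The other agent's actions depend on the state only through the public history. Hence an agent of type $b$ has belief $b\cdot w_t$ about the current state, independently of its belief about the other's type.

In case 1, call a pure strategy *restricted* if it follows $a^*$ at clear words and ignores all actions taken at clear words. The restricted strategies form a compact metric space, and discounted payoffs are continuous in the strategies and the agent's own type. Apply Theorem 4 with restricted strategies as actions. Convert the resulting mixtures to behavior strategies that follow $a^*$ at every clear word.

We must check unrestricted deviations. Given one, replace its actions at clear words by those of $a^*$, while privately simulating the actions it would have taken. Neither the opponent nor the filter reacts to this change. Rewards at the other times are unchanged, and expected rewards at clear words do not decrease. Thus some restricted strategy, or a mixture of them, does at least as well as the deviation. Since $\gamma>0$, optimality at the start implies optimality after every history of positive subjective probability.

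In case 2, define the strategies by induction on time. At a history whose word is not clear, form the posterior over each agent's type from that agent's past actions. Use the prior if the posterior is undefined. Apply Theorem 4 to the one-shot game with these independent type distributions. There are countably many histories, so almost every type is optimal at all histories to which it gives positive probability.

In both cases, Proposition 1 shows that almost surely all but finitely many words are clear. Almost every $b_i$ and $b_j$ is admissible, so Lemma 3 gives ACC for both agents. Since the agents share one history, Theorem 3 gives the predictive convergence required by the definition of subjective $\epsilon$-equilibrium in [5]. □

## 4. Limitations

We now show that Proposition 2 needs both its noise assumption and its restriction on the filter.

**Proposition 5 (Noise Cannot Be Dropped).** *Give $j$ a frame from Proposition 3, whose filter may be Diophantine. Suppose that in the true game $i$'s action determines the growl that $j$ hears, and that $i$ sees $j$'s actions. Then $i$ has a strategy under which, for every prior $\lambda$, ACC holds only at atoms of $\lambda$.*

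*Proof.* Let $i$ repeat the trisection procedure from the proof of Proposition 3(b), producing the required growls itself. Each $b$ then generates a single sequence of actions, and no other belief generates that sequence. It has probability 1 under $\mu_b$ and probability $\lambda(\{b\})$ under $\mu_\lambda$. □

In the next example $i$ is passive, while $j$ is exactly optimal and forgets its initial belief exponentially fast. Even one-step prediction fails.

**Proposition 6 (An Unpredictable Optimizer).** *For every $\delta>0$ there is a POMDP for $j$ with three states, two actions and a positive filter, and a set $G$ containing more than $1-\delta$ of the area of $\Delta(S)$, with the following properties.*

1. *One polyhedral policy is optimal for every $\gamma\in[0,1)$ and every lookahead $1\le H\le\infty$.*
2. *Let $i$ observe only $j$'s actions, without influencing $j$, and let $q_t$ be the probability that $i$ assigns in advance to the action taken at time $t$. For every prior of $i$ and Lebesgue-almost every $b\in G$, optimal play by $j$ gives*

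$$\frac1t\sum_{\tau<t}q_\tau\longrightarrow\frac12.$$

*At these beliefs ACC fails, and so does $\epsilon$-predictive convergence for every $\epsilon<1/2$.*

*Proof.* Use coordinates $x=b(1)-b(2)$ and $z=b(3)-\zeta$. Choose $\zeta>0$ small and $K$ large, so that $G=\{|x|<2Kz\}$ has the required area. Let action $a\in\{-1,1\}$ act on beliefs by

$$x'=\eta(x-aKz),\qquad z'=\eta z/2.$$

The point $(0,0)$ is interior to the simplex. For small $\eta\in(0,1/2]$, these affine maps therefore send the simplex into its interior, so they are given by strictly positive stochastic matrices. Let there be two observations, each of probability $1/2$ in every state. Let action $a$ earn $a$, $-a$ and $0$ in states 1, 2 and 3. Its expected reward is $ax$.

Observations carry no information, so the optimal value $V$ at any horizon is the maximum of $\sum_t\gamma^ta_tx_t$ over action sequences. This formula defines $V$ on the whole plane. Reversing all actions shows that $V$ is even in $x$. It is also Lipschitz in $x$, with constant at most $\sum_t(\gamma\eta)^t\le2$.

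With $V$ denoting the continuation value, the advantage of action $1$ over action $-1$ is therefore

$$2x+\gamma\big[V(\eta(Kz-x),z')-V(\eta(Kz+x),z')\big].$$

The second term has modulus at most $4\gamma\eta|x|$, which is less than $2|x|$ when $x\ne0$. So $a=\operatorname{sign}x$ is the unique optimal action when $x\neq0$, and both actions are optimal when $x=0$. This proves the first claim.

On $G$, put $y=x/(2Kz)\in(-1,1)$. Optimal play gives $y'=2y-\operatorname{sign}y$. Unless $y$ is dyadic, the actions are its signed binary digits:

$$y=\sum_{t\ge0}a_t2^{-t-1}.$$

For uniform $y$ these digits are independent fair signs. Agent $i$'s forecast is a function of the earlier digits, defined arbitrarily where Bayes' rule does not apply. Hence $q_t-\frac12$ is a bounded martingale difference sequence, and its averages tend to zero for almost every $y$. By Fubini's theorem the same holds for almost every $b\in G$.

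The true next action is deterministic, so the one-step total variation error is $1-q_t$. Its upper limit is at least $1/2$. By Theorem 3, ACC fails. □

## 5. Discussion

For the intentional models studied here, a grain of truth is unnecessary. With noisy observations and a polyhedral policy, almost every filter makes a density over initial beliefs truth compatible. Propositions 5 and 6 show that exponential forgetting alone does not give this conclusion. None of this conflicts with the impossibility statement in [5], which concerns priors over all computable strategies.

Three questions remain open.

1. Proposition 2 does not cover optimal infinite horizon policies that need infinitely many linear tests. Because Proposition 1 is uniform in $r$, the proof does allow a fixed schedule of policies whose number of tests grows polynomially with time.
2. Lemma 1 certifies no particular filter. A criterion for filters with rational entries would be useful.
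3. We do not know the best rate in Proposition 1. The games of Proposition 3 have an ambiguous word of every length, so the bound $e^{-c\sqrt t}$ cannot be improved beyond exponential decay.
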